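\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Stability of SALSA Microsteps\\ in the TT-Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-adaptive tensor completion calls for updates that remain continuous when the rank of the
iterate changes. Grasedyck and Kr\"amer proved this property for the microsteps of their
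regularized alternating least squares method SALSA, by means of singular vector perturbation
theory and limits of divergent block matrices. We give a proof by a single substitution.
When the two unfoldings of the iterate serve as left and right factors of the update, the
microstep becomes a Tikhonov problem of fixed size with polynomial coefficients.
The update is therefore a rational function of the iterate without real poles, and so it is even
real analytic across all ranks. For standard ALS, we prove fixed-rank stability under the internal
tensor restricted isometry property (iTRIP), together with precise converse statements.

\smallskip
\noindent\textbf{Keywords.} tensor completion, tensor train, ALS, SALSA, stability,
Tikhonov regularization

\smallskip
\noindent\textbf{AMS subject classifications.} 15A69, 65F22, 90C31
\end{abstract}

\section{Introduction}

A microstep of alternating least squares (ALS) fits the data over a linear space that is determined
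by the current iterate. This space jumps whenever the rank does, and in general the update jumps
with it. The method SALSA of Grasedyck and Kr\"amer \cite{GK} adds penalty terms weighted by the
inverse singular values of the iterate. Their main result \cite[Theorem~5.14]{GK} says that this
removes all discontinuities, whereas standard ALS is continuous only for fixed rank and under an
injectivity condition. The aim of this article is an elementary, self-contained proof of that
result. We begin with matrices, where the idea is easiest to see.

\subsection{Stability and the Idea of the Proof for Matrix Completion}

Let $\tau_r$ map a representation of rank $r$ to the matrix or tensor in $\R^\Ind$ that it
represents, and let $\fT_r\subset\R^\Ind$ be the set of elements of rank exactly $r$. A method
$\mathcal M$ consists of one map $\mathcal M_r$ on representations for each rank $r$.

\begin{definition}[Stability {\cite[Definition~1.1]{GK}}]\label{def:stab}
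The method $\mathcal M$ is \emph{representation independent} if there is a function
$f:\R^\Ind\to\R^\Ind$ such that $f(A)=\tau_r(\mathcal M_r(G))$ whenever $A=\tau_r(G)\in\fT_r$.
Such a method is \emph{stable} if $f$ is continuous, and \emph{fixed-rank stable} at
$A^\ast\in\fT_r$ if $f|_{\fT_r}$ is continuous at $A^\ast$.
\end{definition}

\begin{example}[Update of one column]\label{ex:matrix}
Let $A=U\Sigma V^T$ be a truncated SVD of a matrix iterate. Let the matrix $E$ select the
sampled entries of one column, and let $y$ contain their values. SALSA replaces this column by
$Ux^+$, where $x^+$ minimizes $\|EUx-y\|^2+c\|\Sigma^{-1}x\|^2$ for some $c>0$.
Substitute $x=\Sigma V^Tz$. Then $Ux=Az$, and $\|\Sigma^{-1}x\|$ is the least norm of any $z$ that
yields $x$. So we may minimize $\|EAz-y\|^2+c\|z\|^2$ instead, and obtain
\[
  Ux^+=A\,(A^TE^TEA+cI)^{-1}A^TE^Ty .
\]
The right-hand side is continuous in $A$ and makes no reference to its rank.
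\end{example}

\subsection{Relation to Other Proofs and Methods}

The proof in \cite{GK} works in the coordinates given by singular vectors. It builds on an
essentially unique standard representation (Lemma~5.2 there) and a separate proof of representation
independence (Lemma~5.4). For a convergent sequence of tensors, it groups the singular values of
the limit by multiplicity and aligns the singular vectors through perturbation theorems such as
\cite{We}. It then passes to subsequences of constant rank and controls the vanishing singular
values with a lemma on inverses of matrices with divergent blocks (Lemma~5.13).
Lemma~\ref{lem:tik} below replaces all of these steps.

SALSA and its approach to rank adaption have since been used, for instance, in \cite{Go,Tr}.
Kr\"amer \cite{Kr21} relates the method to iteratively reweighted least squares with shifted
weights $(XX^T+\gamma I)^{-1}$, $\gamma>0$. Stability is also a subject of his thesis \cite{Kr20},
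whose full text we were not able to compare. We know of no earlier proof of the theorem along the
present lines.

The device of absorbing inverse weights into the unknown is classical. For sparse vectors it
underlies FOCUSS \cite{GR} and Figueiredo's EM iteration \cite{Fi}. Poon and Peyr\'e \cite{PP} use
it, also in a one-sided matrix form close to Example~\ref{ex:matrix}, to turn reweighted least
squares into a smooth problem. The observation made here is that one two-sided substitution with
the unfoldings themselves clears the inverses from all three SALSA penalties at once, and removes
the rank-dependent search space as well. Our converse statements for ALS rest on the familiar
discontinuity of least squares solutions at a jump in rank (cf.\ \cite{St}), and they make
Examples~1.2 and~2.1 of \cite{GK} systematic. No result of these works is needed in the proofs.

\medskip\noindent
\textbf{Outline}: Section~\ref{sec:micro} recalls the two microsteps for tensors of order three.
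Section~\ref{sec:main} contains the substitution and the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:d} treats arbitrary order, including the boundary cores and matrices.

\section{Microsteps for Three-Dimensional Tensors}\label{sec:micro}

\subsection{Notations}

As in \cite{GK}, the theorem is stated for
$\Ind=\{1,\dots,n_L\}\times\{1,\dots,n_N\}\times\{1,\dots,n_R\}$, where the middle mode is the one
to be updated. The target is $B\in\R^\Ind$ and the sampling set is $S\subset\Ind$. We write
$\|\cdot\|$ for the Euclidean or Frobenius norm, $H|_S$ for the restriction of $H$ to $S$, and
$\|H\|_S:=\|H|_S\|$. A tensor $A$ has slices $A(j)\in\R^{n_L\times n_R}$, and likewise
$S(j):=\{(i,k)\mid(i,j,k)\in S\}$. The two unfoldings
\begin{equation}\label{eq:unfold}
  X=X(A):=\begin{pmatrix}A(1)&\cdots&A(n_N)\end{pmatrix},\qquad
  Y=Y(A):=\begin{pmatrix}A(1)\\ \vdots\\ A(n_N)\end{pmatrix}
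\end{equation}
are linear in $A$. The TT-rank of $A$ is $r=(r_\gamma,r_\theta):=(\rank X,\rank Y)$, and ranks are
compared entrywise. A representation $(L,N,R)$, with $L\in\R^{n_L\times r_\gamma}$,
$N(j)\in\R^{r_\gamma\times r_\theta}$ and $R\in\R^{r_\theta\times n_R}$, generates the tensor
$\tau_r(L,N,R)$ with slices $L\,N(j)\,R$, whose rank is at most $r$. If $A=\tau_r(L,N,R)$ has rank
exactly $r$, then the columns of $L$ are a basis of the column space of $X$, and the rows of $R$
are a basis of the row space of $Y$. In this case the search space
\[
  \fA(A):=\{\tau_r(L,\widetilde N,R)\mid\widetilde N\text{ arbitrary}\},\qquad
  \dim\fA(A)=n_Nr_\gamma r_\theta,
\]
depends only on $A$. For $A=0$, the factors are empty and $\fA(0)=\{0\}$.

\subsection{The Standard and the Regularized Microstep}

Let
\begin{equation}\label{eq:svd}
  X=\fL\,\Gamma\,V^T,\qquad Y=U\,\Theta\,\fR
\end{equation}
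be any truncated SVDs. Thus $\Gamma$ and $\Theta$ are diagonal and invertible, and $\fL$, $V$, $U$
and $\fR^T$ have orthonormal columns. For a slice with $S(j)=\{(i_1,k_1),\dots,(i_m,k_m)\}$, let $E$
have the rows $e_{i_1}^T,\dots,e_{i_m}^T$ and let $F$ have the columns $e_{k_1},\dots,e_{k_m}$.
In the notation of \cite{GK}, $E\fL=\fL_{S(j)_1,:}$ and $\fR F=\fR_{:,S(j)_2}$.

\begin{definition}[The method $\mathcal M^\ast_\zeta$ {\cite[Section~5]{GK}}]\label{def:salsa}
Fix $\omega\ge0$, $\zeta_1,\zeta_2\ge0$ and $\zeta_{(1,2)}>0$, independently of the rank. For each
slice $j$, put
\[
  a:=\frac{\zeta_1\omega^2}{n_L},\qquad b:=\frac{\zeta_2\omega^2}{n_R},\qquad
  c:=\frac{|S(j)|\,\zeta_{(1,2)}\,\omega^4}{n_Ln_R}.
\]
The update $f_\omega(A)$ has the slices $\fL\,N^+(j)\,\fR$, where
$N^+(j)\in\R^{r_\gamma\times r_\theta}$ minimizes
\begin{equation}\label{eq:Phi}
  \Phi(N):=\|\fL N\fR-B(j)\|_{S(j)}^2+a\|\Gamma^{-1}N\fR F\|^2
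  +b\|E\fL N\Theta^{-1}\|^2+c\|\Gamma^{-1}N\Theta^{-1}\|^2 .
\end{equation}
Among several minimizers, the one of least norm is taken.
\end{definition}

The penalties are motivated in \cite[Theorem~5.6]{GK} by averaging, but the stability theorem
concerns the method defined by \eqref{eq:Phi} with arbitrary constants $\zeta$. The standard
representation used there amounts to one choice of \eqref{eq:svd}. We will see that the choice is
irrelevant.

The case $\omega>0$ is SALSA, and $\omega=0$ is standard ALS. The tensor $f_0(A)$ is the least norm
minimizer of $\|H-B\|_S$ over $H\in\fA(A)$. It is therefore representation independent and linear
in $B$, and
\begin{equation}\label{eq:proj}
  f_0(A)|_S=\Pi_A(B|_S),
\end{equation}
where $\Pi_A$ is the orthogonal projection of $\R^S$ onto $\{H|_S\mid H\in\fA(A)\}$.

\section{Stability of the Microsteps for Tensor Completion}\label{sec:main}

\subsection{The Minimizer in Terms of the Unfoldings}

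\begin{lemma}[Rank-free form of the microstep]\label{lem:tik}
Let $X$ and $Y$ be any matrices with $n_L$ rows and $n_R$ columns, respectively, and with truncated
SVDs \eqref{eq:svd}. Let $a,b\ge0$ and $c>0$. Then the unique minimizers $N^+$ of $\Phi$ and $Z^+$ of
\begin{equation}\label{eq:Psi}
  \Psi(Z):=\|XZY-B(j)\|_{S(j)}^2+a\|ZYF\|^2+b\|EXZ\|^2+c\|Z\|^2
\end{equation}
satisfy $\fL N^+\fR=XZ^+Y$.
\end{lemma}

\begin{proof}
Since $c>0$, both functions are strictly convex quadratics and have unique minimizers.
For $N=N_Z:=\Gamma V^TZU\Theta$, we have
\begin{align*}
  \fL N\fR&=XZY, & \Gamma^{-1}N\fR F&=V^T(ZYF),\\
  E\fL N\Theta^{-1}&=(EXZ)\,U, & \Gamma^{-1}N\Theta^{-1}&=V^TZU .
\end{align*}
As $U$ and $V$ have orthonormal columns, $\Phi(N_Z)\le\Psi(Z)$ holds term by term, with equality if
$Z$ has the form $VWU^T$. Every $N$ equals $N_Z$ for a $Z$ of this form, namely for
$W=\Gamma^{-1}N\Theta^{-1}$. Hence
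\[
  \Phi(N_{Z^+})\le\Psi(Z^+)\le\Psi(Z)=\Phi(N)\qquad\text{for every }N,
\]
so that $N^+=N_{Z^+}$ and $\fL N^+\fR=XZ^+Y$.
\end{proof}

\subsection{The Stability Theorem and the Role of the iTRIP}

\begin{definition}[iTRIP {\cite[Definition~5.10]{GK}}]
A tensor $A$ has the \emph{internal tensor restricted isometry property} for $S$ if, for some
$0\le\delta<1$ and $\rho>0$, all $H\in\fA(A)$ satisfy
$(1-\delta)\|H\|^2\le\rho\|H\|_S^2\le(1+\delta)\|H\|^2$.
\end{definition}

This holds exactly if $H\mapsto H|_S$ is injective on $\fA(A)$. Indeed, the lower bound implies
injectivity. Conversely, injectivity gives $\lambda\|H\|^2\le\|H\|_S^2\le\|H\|^2$ for some
$\lambda\in(0,1]$, and we can take $\rho=1$ and $\delta=1-\lambda$. So for $A\in\fT_r$,
\begin{equation}\label{eq:dim}
  \rank\Pi_A\le n_Nr_\gamma r_\theta,\quad\text{with equality if and only if $A$ has the iTRIP.}
\end{equation}

\begin{theorem}[Stability of $\mathcal M^\ast_\zeta$, cf.\ {\cite[Theorem~5.14]{GK}}]\label{thm:main}
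Let $S\subset\Ind$ be any sampling set.
\begin{itemize}
\item[(i)] For $\omega>0$ and every $B$, the method is stable. Moreover, the entries of
$f_\omega(A)$ are rational functions of $A$ whose denominators are positive on all of $\R^\Ind$.
\item[(ii)] For $\omega=0$ and every $B$, the method is fixed-rank stable at each point $A^\ast$
that has the iTRIP.
\item[(iii)] For $\omega=0$ and every $B$ with $B|_S\ne0$, the method is not stable.
\item[(iv)] Let $A^\ast$ have rank $r^\ast$, and let $r\ge r^\ast$ be a rank for which some tensor
in $\fT_r$ has the iTRIP. Suppose that $r\ne r^\ast$, or that $A^\ast$ does not have the iTRIP.
Then there are $A_k\in\fT_r$ with $A_k\to A^\ast$ such that $f_0(A_k)\not\to f_0(A^\ast)$ for all
$B$ outside a proper linear subspace of $\R^\Ind$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{(i) Stability:} Fix a slice $j$. If $S(j)$ is empty, then $\Phi\equiv0$ and
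$f_\omega(A)(j)=0$ for all $A$. Otherwise $c>0$, and Lemma~\ref{lem:tik} applies to the unfoldings
\eqref{eq:unfold}. We have $\Psi(Z)=\|T_AZ-y\|^2+c\|Z\|^2$, where
\[
  T_AZ:=\big((XZY)|_{S(j)},\ \sqrt a\,ZYF,\ \sqrt b\,EXZ\big),\qquad
  y:=\big(B(j)|_{S(j)},\,0,\,0\big).
\]
The normal equation thus gives
\begin{equation}\label{eq:formula}
  f_\omega(A)(j)=X\,\big[(T_A^TT_A+cI)^{-1}T_A^Ty\big]\,Y .
\end{equation}
The right-hand side depends on $A$ alone, which proves representation independence. The linear map
$T_A$ acts between spaces that do not depend on $A$, its coefficients are polynomials in $A$, and
$\det(T_A^TT_A+cI)>0$ for every $A$. The claim follows from Cramer's rule.

\smallskip\noindent
\textit{(ii) Fixed-rank stability:} Let $A^\ast\in\fT_r$, and keep the factors $U$ and $V$ of
$A^\ast$ in \eqref{eq:svd} fixed. For $A\in\fT_r$, define
\[
  L_A:=X(A)V,\qquad R_A:=U^TY(A),\qquad K_AN:=\tau_r(L_A,N,R_A)|_S .
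\]
At $A=A^\ast$, the matrices $L_A=\fL\Gamma$ and $R_A=\Theta\fR$ have ranks $r_\gamma$ and
$r_\theta$, and $K_A$ is injective by the iTRIP. These properties persist for $A$ near $A^\ast$.
Since $A$ has rank $r$, the matrices $L_A$ and $R_A$ then provide bases of the column space of
$X(A)$ and the row space of $Y(A)$. Therefore
\[
  f_0(A)=\tau_r\big(L_A,\ (K_A^TK_A)^{-1}K_A^T(B|_S),\ R_A\big),
\]
which is continuous in $A$.

\smallskip\noindent
\textit{(iii) Instability:} Choose $s\in S$ with $B_s\ne0$, and let $e_s\in\R^\Ind$ be the
corresponding unit tensor. For all $t\ne0$ we have $\fA(te_s)=\R e_s$, and so
$f_0(te_s)=B_se_s$. But $f_0(0)=0$.

\smallskip\noindent
\textit{(iv) Necessity of fixed rank and of the iTRIP:} Pad a representation of $A^\ast$ with zeros
to obtain $G_0$ with $\tau_r(G_0)=A^\ast$. Let $G_1$ represent a tensor in $\fT_r$ that has the
iTRIP, and put $G_t=(L_t,N_t,R_t):=(1-t)G_0+tG_1$. The two unfoldings of $\tau_r(G_t)$ and the
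linear map $N\mapsto\tau_r(L_t,N,R_t)|_S$ are polynomial in $t$. At $t=1$, they have their largest
possible ranks $r_\gamma$, $r_\theta$ and $n_Nr_\gamma r_\theta$. A minor that is nonzero at $t=1$
has finitely many zeros, so the same ranks occur for all small $t>0$. For large $k$, the tensors
$A_k:=\tau_r(G_{1/k})\to A^\ast$ thus lie in $\fT_r$ and have the iTRIP. By \eqref{eq:dim},
\[
  \rank\Pi_{A^\ast}\le n_Nr^\ast_\gamma r^\ast_\theta\le n_Nr_\gamma r_\theta=\rank\Pi_{A_k},
\]
and by hypothesis one of the two inequalities is strict. The rank of a projection is its trace,
so $\Pi_{A_k}\not\to\Pi_{A^\ast}$. Since $f_0$ is linear in $B$, the targets for which
$f_0(A_k)\to f_0(A^\ast)$ form a linear subspace. By \eqref{eq:proj}, this subspace is proper.
\end{proof}

\begin{remark}[Scope of the converse statements]
The proof of \cite[Theorem~5.14]{GK} establishes the continuity assertions in (i) and (ii). That
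standard ALS is stable \emph{only} for fixed rank and \emph{only} under the iTRIP is supported there
by examples. Parts (iii) and (iv) give this a precise form. The condition $r\ge r^\ast$ costs
nothing, as no other ranks occur near $A^\ast$. The other two qualifications cannot simply be
dropped.
\begin{itemize}
\item Some targets have to be excluded, since $B|_S=0$ gives $f_0\equiv0$. The excluded subspace in
(iv) may depend on $A^\ast$ and $r$.
\item Some assumption on the sampling is needed in (iv). Let $n_N=1$, $n_L=n_R$ and
$S\subsetneq\Ind$. An invertible matrix $A$ has $\fA(A)=\R^\Ind$ and hence lacks the iTRIP. Yet
$f_0(A)$ equals $B$ on $S$ and zero elsewhere, so $f_0$ is constant near $A$.
\end{itemize}
\end{remark}

\section{Transfer to Tensors of Arbitrary Dimension}\label{sec:d}

For $A\in\R^{n_1\times\dots\times n_d}$ and $1<\mu<d$, the microstep for the $\mu$-th TT-core is that
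of Definition~\ref{def:salsa}, after the modes have been merged into $n_L=n_1\cdots n_{\mu-1}$,
$n_N=n_\mu$ and $n_R=n_{\mu+1}\cdots n_d$. For $\mu=1$, the convention of \cite[Section~7]{GK} is
$\fL=1$ and $\zeta_1=\zeta_{(1,2)}=0<\zeta_2$, and the case $\mu=d$ is symmetric.

\begin{corollary}[Analyticity of all microsteps]
For $d\ge2$ and $\omega>0$, each of the $d$ SALSA microsteps, and hence each composition of them,
is a real analytic map of $\R^{n_1\times\dots\times n_d}$ into itself. In particular, it is
Lipschitz continuous on bounded sets.
\end{corollary}

\begin{proof}
Merging modes only relabels entries, so Theorem~\ref{thm:main}\,(i) covers $1<\mu<d$. For $\mu=1$,
the function to be minimized is
\[
  \|N\fR-B(j)\|^2_{S(j)}+b\,|S(j)|\,\|N\Theta^{-1}\|^2,\qquad b>0 .
\]
This is \eqref{eq:Phi} for the constant $1\times1$ matrix $X=1$, with the weights
$(0,0,b\,|S(j)|)$ in place of $(a,b,c)$. Lemma~\ref{lem:tik} and the proof of (i) apply unchanged.
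For $\mu=d$, take $Y=1$ instead.
\end{proof}

The case $d=2$ contains the stability theorem for matrices \cite[Theorem~3.7]{GK}.

\section{Conclusions}

The inverse singular values in the SALSA penalty diverge at a rank drop, but this singularity
belongs to the coordinates. In terms of the unfoldings, the update is given by the one formula
\eqref{eq:formula} for all ranks, from which representation independence, stability and
analyticity can be read off. The unknown $Z$ is far larger than a TT-core, so the formula is a tool
for analysis, and computations should still use \eqref{eq:Phi}. Like the original theorem, our
results concern exact microsteps and say nothing about the convergence of the full rank-adaptive
algorithm.

\begin{thebibliography}{10}
\footnotesize

\bibitem{Fi} Figueiredo, M.A.T.: Adaptive sparseness for supervised learning.
IEEE Trans. Pattern Anal. Mach. Intell. \textbf{25}(9), 1150--1159 (2003)

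\bibitem{Go} Goe{\ss}mann, A., G\"otte, M., Roth, I., Sweke, R., Kutyniok, G., Eisert, J.:
Tensor network approaches for learning non-linear dynamical laws. arXiv:2002.12388 (2020)

\bibitem{GR} Gorodnitsky, I.F., Rao, B.D.: Sparse signal reconstruction from limited data using
FOCUSS: a re-weighted minimum norm algorithm.
IEEE Trans. Signal Process. \textbf{45}(3), 600--616 (1997)

\bibitem{GK} Grasedyck, L., Kr\"amer, S.: Stable ALS approximation in the TT-format for
rank-adaptive tensor completion. Numer. Math. \textbf{143}(4), 855--904 (2019).
Statement numbers refer to arXiv:1701.08045

\bibitem{Kr20} Kr\"amer, S.: Tree tensor networks, associated singular values and high-dimensional
approximation. Dissertation, RWTH Aachen University (2020)

\bibitem{Kr21} Kr\"amer, S.: Asymptotic log-det sum-of-ranks minimization via tensor (alternating)
iteratively reweighted least squares. arXiv:2106.15201 (2021)

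\bibitem{PP} Poon, C., Peyr\'e, G.: Smooth bilevel programming for sparse regularization.
arXiv:2106.01429 (2021)

\bibitem{St} Stewart, G.W.: On the continuity of the generalized inverse.
SIAM J. Appl. Math. \textbf{17}(1), 33--45 (1969)

\bibitem{Tr} Trunschke, P.: Convergence bounds for nonlinear least squares and applications to
tensor recovery. arXiv:2108.05237 (2021)

\bibitem{We} Wedin, P.-\AA.: Perturbation bounds in connection with singular value decomposition.
BIT \textbf{12}, 99--111 (1972)

\end{thebibliography}
\end{document}
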